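# Existence of Evolutionarily Stable Strategies: A Subexponential Reduction from 3SAT That Survives Small Constant Perturbations of Every Payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melissourgos and Spirakis showed that deciding whether a symmetric two-player game has an evolutionarily stable strategy (ESS) stays hard when three payoff values move within intervals that shrink with the size of the game. Entries with a common value must move together. They suggested that hardness should also survive a smoothed analysis. We give a reduction that tolerates an adversary who changes every entry separately by up to a small absolute constant $\varepsilon$. It is randomized and takes subexponential time. With high probability it maps a satisfiable 3CNF formula to a game with payoffs in $[0,1]$ all of whose $\varepsilon$-perturbations have an ESS, and an unsatisfiable formula to a game none of whose $\varepsilon$-perturbations has one. Assuming the randomized Satisfiability Hypothesis, for every $\delta\in(0,1/3)$ there is therefore an $\varepsilon>0$ for which these two cases cannot be distinguished in time $n^{(\log n)^{1/3-\delta}}$, where $n$ is the number of strategies. The same conditional bound holds for smoothed analysis with any efficiently samplable noise bounded by $\varepsilon$. For fixed $\varepsilon$, time $n^{O(\log n)}$ suffices to distinguish the cases. No large ESS support can withstand all perturbations, so the reduction cannot plant an ESS. It uses Ramsey theory to find a new one after each perturbation.

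## 1 Introduction

### 1.1 Stable Strategies and Uncertain Payoffs

An evolutionarily stable strategy, in the sense of Maynard Smith and Price [17], is a behaviour that a population can maintain against every sufficiently rare mutant. Some games have one and others do not, and deciding which is the case is computationally hard. The payoffs of an evolutionary game, however, are measurements of fitness. Each is known to limited precision, and two payoffs that look equal may have different errors. We ask whether hardness remains when the answer is the same for every game consistent with the measurements.

**An example.** Consider $k$ kinds of food. An individual loses one unit of fitness when it meets another that eats the same kind, so the payoff matrix is $-I$. The uniform strategy is an ESS. Errors of size $\varepsilon$ can spoil it in two ways.

First, let $k\ge 1/\varepsilon$ be even, and let $z$ be a vector of $\pm1$ entries with sum zero. In the game $-I+\varepsilon zz^T$ the uniform strategy is still an equilibrium, but it no longer repels mutants in the direction $z$.

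Second, add $\varepsilon\,\mathrm{sgn}(i-j)$ to entry $(i,j)$. An ESS remains, but its probabilities form a geometric progression with ratio $(1+\varepsilon)/(1-\varepsilon)$. Most of the population now uses only $O(1/\varepsilon)$ strategies, however large $k$ is.

Thus a constant error can destroy a large ESS or collapse it onto a few strategies, where exhaustive search would find it. A reduction must overcome both effects.

### 1.2 Previous Work

Etessami and Lochbihler [10] proved that ESS existence is NP-hard and coNP-hard, and that existence of a regular ESS is NP-complete. Nisan [22] proved coDP-hardness, and Conitzer [7] proved $\Sigma_2^P$-completeness. In the other direction, Hart, Rinott and Weiss [14] showed that a large game with independent payoffs from a common continuous light-tailed distribution has an ESS with probability tending to one.

The closest work is that of Melissourgos and Spirakis [18], who introduced robust reductions. They partition the payoff matrix into three classes and allow the common value of each class to vary in an interval. Two of their intervals have length at most $|V|^{-2}$, where $V$ is the vertex set of the input graph. They identify the partition as the essential difference from random games, and they suggest that ESS existence remains hard under smoothed analysis [24]. Their theorem does not establish this, because independent noise does not respect the partition.

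For Nash equilibria, Boodaghians, Brakensiek, Hopkins and Rubinstein [4] proved PPAD-hardness under constant random noise. Quasi-polynomial hardness is known for approximating the best Nash equilibrium [15, 5]. Our problem has an additional difficulty: an exact ESS, including its second-order condition, must be shown to exist after every perturbation.

### 1.3 Our Results

We remove the partition and make the width of the intervals independent of the size of the game. Fix $\delta\in(0,1/3)$. Our main result, Theorem 5, gives a constant $\varepsilon=\Omega(\delta^2)$ and a randomized reduction from 3CNF formulas with $s$ clauses to games with payoffs in $[0,1]$. It runs in time $2^{O(s^{3/4+\delta/2})}$. With high probability, every $\varepsilon$-perturbation of the game has an ESS if the formula is satisfiable. If the formula is unsatisfiable, no $\varepsilon$-perturbation has even a neutrally stable strategy.

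The reduction is unconditional. Under the randomized Satisfiability Hypothesis it rules out time $n^{(\log n)^{1/3-\delta}}$, both for adversarial perturbations and for efficiently samplable noise bounded by $\varepsilon$. Under that hypothesis, this proves the suggestion of [18] for bounded noise of small constant size.

A short sampling argument solves the adversarial problem in time $n^{O(\log n)}$ for fixed $\varepsilon$. So quasi-polynomial hardness is the most one can expect. The powers of $\log n$ in the two bounds do not match, and our constant $\varepsilon$ is very small.

The proof rests on the following observation. If a game is large enough, Ramsey theory finds a subgame in which an arbitrary perturbation acts almost uniformly on classes of entries, much as in the model of [18]. The classes also depend on an ordering of the strategies, so the second effect in our example is still present. We cancel it with a subgame tuned to the values that the adversary has chosen. Finally, we make the surrounding game sparse enough that no outside strategy can invade.

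Several tools come from earlier work.

- The Ramsey arguments use dependent random choice [12]. They also use hypergraph containers, in the way developed by Nenadov and Steger [21], by Rödl, Ruciński and Schacht [23], and, for induced copies, by Conlon et al. [8].
- Partial assignments serve as vertices, as in Feige et al. [11]. Using large random sets of clauses follows [1, 5].
- Auxiliary strategies that punish small supports appear in [2, 15].

Section 2 defines the problem and gives the upper bound. Section 3 constructs the tuned subgames, and Section 4 finds them inside an arbitrary perturbation. Section 5 contains the reduction, and Section 6 lists open questions.

### 1.4 Definitions and Notation

We write $|z|$, $|z|_1$ and $|z|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $\Sigma z$ for the sum of the entries of $z$. Distances in $\mathbb R^2$ are in the maximum norm.

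**Background from game theory.** A *game* is a square real matrix $A$, where $A_{ij}$ is the payoff of $i$ against $j$. A *strategy* is a probability vector. A strategy $x$ is an *equilibrium* if $y^TAx\le x^TAx$ for every strategy $y$, and its *value* is $x^TAx$. Every game has an equilibrium [20].

**Definition 1.** An equilibrium $x$ is an *ESS* if $x^TAy>y^TAy$ for every strategy $y\ne x$ with $y^TAx=x^TAx$. It is *neutrally stable* if the same holds with $\ge$ in place of $>$.

Call $A$ *negative on* a set $X$ if $z^TAz<0$ for every nonzero $z$ supported in $X$ with $\Sigma z=0$. The next lemma is standard (compare [13]).

**Lemma 1.**

(a) If $x$ is an ESS, then $A$ is negative on $\mathrm{supp}(x)$. If $x$ is neutrally stable, then $A_{ii}+A_{jj}\le A_{ij}+A_{ji}$ for all $i,j\in\mathrm{supp}(x)$.

(b) Suppose that $A$ is negative on $X$, that $x$ is an equilibrium of the subgame on $X$, and that $(Ax)_i<x^TAx$ for all $i\notin X$. Then $x$ is an ESS of $A$.

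*Proof.* If $y^TAx=x^TAx$, then $y^TAy-x^TAy=(y-x)^TA(y-x)$. For (a), take $y=x+tz$ with $t>0$ small, and use $z=e_i-e_j$ for the second claim. For (b), note that $x$ is an equilibrium of $A$ and that every best reply to $x$ is supported in $X$. ∎

**Background from complexity theory.** The *randomized Satisfiability Hypothesis* (rSH) is the randomized form of a hypothesis of Stearns and Hunt [25]. It is equivalent to the following statement [19]: for no $\beta>0$ can a bounded-error randomized algorithm decide 3SAT with $s$ clauses in time $2^{O(s^{1-\beta})}$. We do not use the Exponential Time Hypothesis. The recent algorithms refuting it are consistent with rSH; see [19].

**Theorem 1 (Dinur [9], building on [3]).** There are a constant $\gamma>0$ and a polynomial-time map from 3CNF formulas with $s$ clauses to 3CNF formulas with $L\le s(\log s)^{O(1)}$ clauses with the following properties. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least $\gamma L$ clauses of the output.

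By repeating clauses we may assume that $L\ge s$.

**Background from combinatorics.**

**Theorem 2 (Tijdeman [26]).** Let $\rho$ be a probability vector on a finite alphabet. There is an infinite word in which, for all $t$ and all letters $a$, the number of occurrences of $a$ among the first $t$ letters differs from $t\rho_a$ by at most $1$.

**Theorem 3 (Campos and Samotij [6, Theorem A]).** Let $\mathcal H$ be an $m$-uniform hypergraph on a finite set $V$, and let $0<\theta\le 1/(8m^2)$. There is a family of at most $(|V|+1)^{8m^2\theta|V|}$ subsets of $V$, called *containers*, such that:

1. Every set that contains no edge of $\mathcal H$ lies in a container.
2. For every container $C$ there is a family $\mathcal G$ of subsets of $C$, each of size at least two, such that every edge of $\mathcal H$ inside $C$ contains a member of $\mathcal G$, and $\sum_{E\in\mathcal G}\theta^{|E|}\le\theta|C|$.

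## 2 Entrywise Robust Reductions

**Definition 2.** A real matrix $A'$ is an *$\varepsilon$-perturbation* of $A$ if $|A'_{ij}-A_{ij}|\le\varepsilon$ for all $i,j$.

**Definition 3 ($\varepsilon$-Robust-ESS).** The input is a rational matrix $A\in[0,1]^{n\times n}$. The answer must be *yes* if every $\varepsilon$-perturbation of $A$ has an ESS, and *no* if none has. On other inputs either answer is allowed.

A reduction to this problem is robust in the sense of [18], with every entry in a class of its own and every interval of length $2\varepsilon$.

### 2.1 Why an ESS Cannot Be Planted

**Lemma 2.** Let $A\in[0,1]^{n\times n}$. If $X$ is the support of an ESS in every $\varepsilon$-perturbation of $A$, then $|X|<1+1/\varepsilon$.

*Proof.* We may assume $|X|\ge2$. Take a subset of $X$ of even size $\ell\ge|X|-1$. Let $z$ be a uniformly random $\pm1$ vector on this subset with sum zero. Distinct coordinates have correlation $-1/(\ell-1)$, so some choice of $z$ has $z^TAz\ge-\ell$. Lemma 1(a), applied to $A+\varepsilon zz^T$, gives $-\ell+\varepsilon\ell^2<0$. ∎

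For fixed $\varepsilon$ there are only polynomially many such sets. In our hard instances the support of the ESS will therefore depend on the perturbation.

### 2.2 An Upper Bound

The following uses the sampling method of [2, 16].

**Theorem 4.** For rational $\varepsilon\in(0,1)$, $\varepsilon$-Robust-ESS can be solved deterministically in time $n^{O(\varepsilon^{-2}\log n)}$ times a polynomial in the input length. If $1/\varepsilon$ is polynomially bounded in $n$, the promise problem is in NP.

*Proof.* Let $\ell=\lceil2\varepsilon^{-2}\ln(4n)\rceil$. A *certificate* is a strategy $y$, with probabilities that are multiples of $1/\ell$, such that $A$ is negative on $\mathrm{supp}(y)$ and
$$(Ay)_i\ge\max_j(Ay)_j-\varepsilon\qquad\text{for all }i\in\mathrm{supp}(y).$$
Both conditions can be tested in polynomial time, and there are at most $n^\ell$ candidates.

Suppose $A$ has an ESS $x$. By Hoeffding's inequality, the empirical distribution $y$ of $\ell$ samples from $x$ satisfies $|Ay-Ax|_\infty<\varepsilon/2$ with positive probability. By Lemma 1(a), such a $y$ is a certificate.

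Conversely, let $y$ be a certificate. Add $\max_j(Ay)_j-(Ay)_i$ to each row $i\in\mathrm{supp}(y)$, and subtract $\varepsilon$ from the other rows. Adding constants to rows does not change $z^TAz$ when $\Sigma z=0$. By Lemma 1(b), $y$ is an ESS of this $\varepsilon$-perturbation. ∎

So for fixed $\varepsilon$ the problem is not NP-hard unless NP has quasi-polynomial algorithms. Also, unless NP = coNP, the coNP-hardness in [10, 18] cannot be made robust to entrywise perturbations of inverse polynomial size.

## 3 Stable Subgames for Any Dense Set of Payoff Values

From now on we use unnormalized payoffs and perturbations of size $1$. We rescale at the end. Let $K=10^5$.

### 3.1 Balanced Matrices

A set $\mathcal P\subseteq\mathbb R^2$ is *dense* if every point of $[-2000,2000]^2$ is within distance $2$ of a point of $\mathcal P$. One should think of $\mathcal P$ as the pairs of payoffs left to us by the adversary.

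**Definition 4.** A square matrix $B$ is *balanced* if its diagonal is zero, its entries have absolute value at most $2000$, and

- (B1) $z^TBz\le6(\Sigma z)^2+K|z|^2$ for all $z$;
- (B2) any two of its row sums differ by at most $K$.

The point is that $K$ depends neither on the size of the matrix nor on $\mathcal P$.

**Lemma 3.** For every dense $\mathcal P$ and every $b\ge1$ there is a balanced $b\times b$ matrix $B$ with $(B_{ij},B_{ji})\in\mathcal P$ for all $i<j$.

*Proof.* Write points of the plane as $w=(w^+,w^-)$, and let
$$\mathcal W=\{w:(w^+-w^-,\,w^++w^-)\in\mathcal P\}.$$
Every point of $[-1000,1000]^2$ is within $2$ of a point of $\mathcal W$.

We construct a finite set of classes, positive masses $\rho_a$ with sum $1$, and values $w_{ac}=w_{ca}\in\mathcal W$. The aim is to make $\sum_cw_{ac}\rho_c$ almost independent of $a$, with second coordinate almost zero. The classes are the nodes of a complete binary tree with root $o$, together with one further class $*$. The depth $H$ of the tree satisfies $42\cdot4^{-H}\le1/b$.

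*Step 1: a baseline.* Choose $\omega_0,\omega_1\in\mathcal W$ within $2$ of $(0,-4)$ and $(4,8)$, respectively. Put $\Delta=\omega_1-\omega_0$, so that $\Delta^+\ge0$. Set
$$\rho_o=-\omega_0^-/\Delta^-\in[1/6,1/2].$$
Then $\omega_0+\rho_o\Delta=(\xi,0)$ for some $\xi\le6$. Define
$$\beta_{ac}=\omega_0+\Big(\mathbf 1[a=o]+\mathbf 1[c=o]-\frac{\mathbf 1[a=c=o]}{\rho_o}\Big)\Delta .$$
All these values except $\beta_{oo}$ equal $\omega_0$ or $\omega_1$, and $|\beta_{oo}|_\infty\le70$. However the remaining mass is distributed,
$$\sum_c\beta_{ac}\rho_c=(\xi,0)\qquad\text{for every class }a.\tag{1}$$

*Step 2: corrections along the tree.* We put $w_{ac}=\beta_{ac}+g_{ac}$. Here $g$ is symmetric, and it vanishes unless $a$ and $c$ are equal or adjacent nodes of the tree. We choose $g$ and the masses from the root downwards. Each child will have between $1/6$ and $1/4$ of the mass of its parent.

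Consider a node $a$ with parent $a'$. Put $y_a=g_{aa'}\rho_{a'}/\rho_a$, and put $y_o=0$ at the root. Inductively $|y_a|_\infty\le102\cdot6=612$. Choose $w_{aa}\in\mathcal W$ so that
$$r_a:=-(g_{aa}+y_a)\quad\text{is within $2$ of }(40,0).$$
If $a$ has children $a_1,a_2$, choose $w_{aa_1},w_{aa_2}\in\mathcal W$ so that $g_{aa_1}$ and $g_{aa_2}$ are within $2$ of $(100,100)$ and $(100,-100)$, respectively. Every target for a value of $w$ has norm at most $70+612+40<998$. Hence these choices are possible, and $|w_{ac}|_\infty\le1000$ throughout.

The linear map $T\lambda=\lambda_1g_{aa_1}+\lambda_2g_{aa_2}$ satisfies $|T\lambda|_\infty\ge98|\lambda|_1$, and $T(1/5,1/5)$ is within $0.8$ of $(40,0)$. So $T\lambda=r_a$ has a solution with $|\lambda_i-1/5|\le2.8/98$. In particular $\lambda_1,\lambda_2\in[1/6,1/4]$. Set $\rho_{a_i}=\lambda_i\rho_a$.

The tree has total mass less than $2\rho_o\le1$. Give the remaining mass to $*$. By construction,
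$$\sum_cg_{ac}\rho_c=\begin{cases}-\rho_ar_a&\text{if $a$ is a leaf},\\0&\text{otherwise.}\end{cases}\tag{2}$$
At a leaf, this vector has negative first coordinate and norm at most $42\cdot4^{-H}\le1/b$.

*Step 3: the matrix.* Let $a(1),\dots,a(b)$ begin the word that Theorem 2 gives for $\rho$. Put $B_{ii}=0$ and
$$B_{ij}=w^+_{a(i)a(j)}+\mathrm{sgn}(i-j)\,w^-_{a(i)a(j)}\qquad(i\ne j).$$
Then $(B_{ij},B_{ji})\in\mathcal P$ for $i<j$, and $|B_{ij}|\le2000$.

To prove (B1), let $Z_a$ be the sum of the $z_i$ with $a(i)=a$. We have
$$z^TBz=\sum_{a,c}w^+_{ac}Z_aZ_c-\sum_iw^+_{a(i)a(i)}z_i^2 .$$
The last term contributes at most $1000|z|^2$. The baseline contributes
$$\sum_{a,c}\beta^+_{ac}Z_aZ_c=\xi(\Sigma z)^2-\frac{\Delta^+}{\rho_o}(Z_o-\rho_o\Sigma z)^2\le6(\Sigma z)^2 .$$
For $a\neq c$ we have $g^+_{ac}\ge0$ and $2Z_aZ_c\le Z_a^2\rho_c/\rho_a+Z_c^2\rho_a/\rho_c$. By (2), the corrections therefore contribute
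$$\sum_{a,c}g^+_{ac}Z_aZ_c\le\sum_a\frac{Z_a^2}{\rho_a}\sum_cg^+_{ac}\rho_c\le0 .$$

To prove (B2), put $\Pi_a(t)=\sum_{j\le t}w_{a\,a(j)}$. Row $a$ of $w$ is constant outside at most five columns: the root, $a$ itself, and the neighbours of $a$ in the tree. Theorem 2 therefore puts $\Pi_a(t)$ within $5\cdot2000$ of $t\sum_cw_{ac}\rho_c$. By (1) and (2), $\Pi_a(t)$ is within $10^4+1$ of $t(\xi,0)$ for $0\le t\le b$. With $a=a(i)$,
$$\sum_jB_{ij}=\Pi_a^+(b)-w_{aa}^++\Pi_a^-(i-1)+\Pi_a^-(i)-\Pi_a^-(b).$$
This is within $4(10^4+1)+1000<K/2$ of $b\xi$. ∎

### 3.2 Nesting Balanced Matrices

One large balanced matrix would be too expensive to find by Ramsey theory. We nest small ones instead. Fix an integer $J\ge1$, and let
$$D=40JK,\qquad b\ge D,\qquad k=b^J .$$

**Definition 5.** A *pattern of height $0$* is a $1\times1$ matrix with entry in $[-1,1]$. For $1\le j\le J$, a *pattern of height $j$* consists of $b\times b$ blocks, each of order $b^{j-1}$, as follows.

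- The $i$-th diagonal block is obtained from a pattern $M_i$ of height $j-1$ by subtracting $D$ from every entry.
- For $i\ne i'$, all entries of block $(i,i')$ equal $B_{ii'}+E_{ii'}$. Here $B$ is a balanced $b\times b$ matrix, and $E$ has zero diagonal and entries of absolute value at most $1/b$.

The diagonal entries of a pattern of height $J$ can be chosen freely in $[-JD-1,-JD+1]$, whatever its other entries are. We write $\mathbf u$ for the uniform strategy in the relevant dimension.

**Lemma 4.** A pattern $M$ of height $j$ satisfies $z^TMz\le6(\Sigma z)^2-|z|^2$ for all $z$. It has an equilibrium $y$ with $|y-\mathbf u|_1\le j/(10J)$ and $|y^TMy|\le K$.

*Proof.* Both claims are clear for $j=0$. For $j\ge1$, split $z$ into blocks $z_i$, and let $Z=(\Sigma z_1,\dots,\Sigma z_b)$. By (B1) and induction,
$$z^TMz=Z^T(B+E-DI)Z+\sum_iz_i^TM_iz_i\le6(\Sigma z)^2+(K+7-D)|Z|^2-|z|^2 .$$
This proves the first claim.

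Let $y_i$ be the equilibrium of $M_i$ given by induction, and let $V_i$ be its value. Let $x$ be an equilibrium of
$$G=B+E-DI+\mathrm{diag}(V_1,\dots,V_b),$$
and put $y=(x_1y_1,\dots,x_by_b)$. Against $y$, a pure strategy in block $i$ earns at most $(Gx)_i$, with equality on the support of $y_i$. So $y$ is an equilibrium of $M$ with value $x^TGx$.

Now put $z=x-\mathbf u$. Since $x$ is an equilibrium, $z^TGx\ge0$. By (B2), the entries of $G\mathbf u$ are within $(2K+1)/b$ of a common number. Together with (B1), this gives
$$(D-2K-1)|z|^2\le-z^TGz\le z^TG\mathbf u\le(2K+1)|z|_1/b .$$
Since $|z|_1^2\le b|z|^2$, we obtain
$$|z|_1\le\frac{2K+1}{D-2K-1}\le\frac1{10J},\qquad |z|^2\le\frac1b .$$
Hence $|y-\mathbf u|_1\le|z|_1+\sum_ix_i|y_i-\mathbf u|_1\le j/(10J)$. Also $|x|^2=|z|^2+1/b\le2/b$, so
$$|x^TGx|\le2001+2(D+K)/b\le K.\qquad∎$$

**Lemma 5.** Let $M'$ be a $k^{-2}$-perturbation of a pattern $M$ of height $J$. Then $M'$ is negative on the set of all its $k$ strategies. It has an equilibrium that gives probability at least $1/8$ to every set of at least $k/4$ strategies.

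*Proof.* If $\Sigma z=0$, Lemma 4 gives $z^TM'z\le-|z|^2+|z|^2/k\le-|z|^2/2$.

Let $y$ be as in Lemma 4, let $x$ be an equilibrium of $M'$, and put $z=x-y$. Since $z^TMy\le0$,
$$0\le z^TM'x=z^TM'z+z^TMy+z^T(M'-M)y\le-|z|^2/2+|z|_1/k^2 .$$
Using $|z|_1^2\le k|z|^2$, we get $|z|_1\le2/k$. Thus $|x-\mathbf u|_1\le1/10+2/k\le1/8$. ∎

## 4 Finding a Pattern in Every Perturbation

Let $\Lambda=2000+JD$. A *type* is a pair of integers in $[-\Lambda,\Lambda]^2$. It specifies the two unperturbed payoffs between two strategies. Let $r=(2\Lambda+1)^2$ be the number of types.

A *reading* of a type $\tau$ is a point of $(k^{-2}\mathbb Z)^2$ within distance $1$ of $\tau$. It records the perturbed payoffs after rounding. Each type has $q=(2k^2+1)^2$ readings. A *menu* $\varphi$ assigns a reading $\varphi(\tau)$ to every type $\tau$. There are $Q=q^r$ menus.

### 4.1 When All Types Are Available

We first suppose that we may choose the type of each pair after the adversary has announced a menu for it. Put
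$$r_0=4001^2,\qquad P=(2b+1)^{2r_0},\qquad R_j=(2Q)^{12Pb^j},\qquad d_j=(J-j)D\cdot(1,1).$$

**Lemma 6.** Let $0\le j\le J$. Suppose that each ordered pair $(u,v)$ of distinct elements of a set of size at least $R_j$ has a menu $\varphi_{uv}$. Then there are distinct elements $u_1,\dots,u_{b^j}$, types $\tau_{\alpha\beta}$, and a pattern $M$ of height $j$ such that
$$\varphi_{u_\alpha u_\beta}(\tau_{\alpha\beta})+d_j=(M_{\alpha\beta},M_{\beta\alpha})\qquad\text{for all }\alpha<\beta .$$

*Proof.* The case $j=0$ is trivial. Let $j\ge1$, $\kappa=b^{j-1}$ and $\ell=bP$.

We find disjoint $\kappa$-sets $X_1,\dots,X_\ell$ and menus $\varphi_1,\dots,\varphi_\ell$ with two properties. Each $X_i$ satisfies the conclusion for height $j-1$. Each pair in $X_i\times X_{i'}$ with $i<i'$ has menu $\varphi_i$.

We work in $\ell$ rounds with a shrinking set $W$, initially the whole set. A round will replace a set of size $\nu$ by one of size at least $\nu^{1-1/(2\ell)}$. Since $(1-1/(2\ell))^\ell\ge1/2$, we always have $\nu\ge R_j^{1/2}$.

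In round $i$, some menu $\varphi_i$ occurs on at least $\nu^2/(2Q)$ ordered pairs of $W$. Regard these pairs as arcs. Choose $2\kappa\ell$ independent uniform elements of $W$, and let $U$ be the set of their common in-neighbours. By convexity,
$$\mathbb E|U|\ge\nu(2Q)^{-2\kappa\ell}.$$
Call a $\kappa$-set *poor* if it has fewer than $\nu^{1-1/(2\ell)}$ common out-neighbours in $W$. A poor set lies in $U$ with probability at most $\nu^{-\kappa}$. So the expected number of poor subsets of $U$ is at most $1$.

Delete an element of each poor subset. For some choice of the sample, this leaves a set with no poor subset and with size at least
$$R_j^{1/2}(2Q)^{-2Pb^j}-1=(2Q)^{4Pb^j}-1\ge R_{j-1}.$$
By induction this set contains a suitable $X_i$. Replace $W$ by the common out-neighbourhood of $X_i$ in $W$. This completes the round.

Let $T_j$ be the set of the $r_0$ types $\tau$ with $\tau+d_j\in[-2000,2000]^2$. Classify menus by the integer parts of both coordinates of $b\varphi(\tau)$, for all $\tau\in T_j$. There are at most $P$ classes, so some $b$ rounds have menus in one class. Keep these rounds in their order, and renumber them $1,\dots,b$.

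The set $\{\varphi_1(\tau)+d_j:\tau\in T_j\}$ is dense. Lemma 3 gives a balanced $B$ and types $\tau^{ii'}\in T_j$ with
$$\varphi_1(\tau^{ii'})+d_j=(B_{ii'},B_{i'i})\qquad(i<i').$$
Use the type $\tau^{ii'}$ on all of $X_i\times X_{i'}$. Its reading there is $\varphi_i(\tau^{ii'})$, which is within $1/b$ of $\varphi_1(\tau^{ii'})$. Inside each $X_i$, use the order and the types given by induction. Since $d_j=d_{j-1}-D\cdot(1,1)$, the result is a pattern of height $j$. ∎

### 4.2 When Each Pair Has at Most One Type

We now fix all parameters. Given $\delta\in(0,1/3)$, let $J=\lceil5r_0/\delta\rceil$. Then $D$, $\Lambda$ and $r$ are constants.

Given a large integer $L$, let $b$ be the largest power of two for which $k=b^J$ satisfies $k^{4+\delta}\le L$. Put
$$m=\binom k2,\qquad N=2^{(k+1)\lceil L/k^2\rceil},\qquad R=2^{\lceil k^{1+\delta/2}\rceil},$$
$$\theta=RN^{-2/(k+1)},\qquad p=R^3\theta .$$
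Asymptotic notation refers to $L\to\infty$ with $\delta$ fixed. We have
$$L/k\le\log_2N\le2L/k,\qquad\log N=\Theta(k^{3+\delta}),\qquad R^{k^2}=N^{o(1)}.\tag{3}$$
Also $\log R_J=O(k^{1+2r_0/J}\log k)$, so $R\ge R_J$ for large $L$. Finally, $\log(1/\theta)$ and $\log(1/p)$ are $\Theta(k^{2+\delta})$. Hence $\theta=N^{-o(1)}$, and for large $L$ we have $\theta\le1/(8m^2)$ and $rp\le1$.

A *typed graph* has a type on each edge. If $(u,v)$ has type $(a,a')$, then $(v,u)$ has type $(a',a)$, and readings are reversed in the same way.

The *random typed graph* has vertex set $\{1,\dots,N\}$. Independently, each pair $u<v$ receives each of the $r$ types with probability $p$, and is a non-edge with probability $1-rp$. Given a reading on each edge, call a $k$-clique *good* if, in some order of its vertices, its readings are the off-diagonal entries of a pattern of height $J$.

**Lemma 7.** With probability $1-o(1)$, the random typed graph has the following property. For every choice of readings of its edges, and every set $Z$ of at most $N^{1.7}$ pairs, there is a good $k$-clique that contains no pair of $Z$.

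*Proof.* Let $V$ be the set of triples consisting of a pair $u<v$, a type, and a reading of that type. Thus $|V|=rq\binom N2$. The edges of $\mathcal H$ are the sets of $m$ triples that describe a good $k$-clique. Apply Theorem 3 with parameter $\theta$.

For a container $C$, call a pair *deficient* if some type occurs in no triple of $C$ on that pair.

*Claim. Every container has at least $R^{-2}\binom N2$ deficient pairs.*

Suppose that $C$ has fewer. Then at least half of all $R$-sets of vertices contain no deficient pair. In such a set, $C$ supplies a menu for every pair, and reversal gives a menu for the opposite orientation. By Lemma 6, the set contains a $k$-set that carries an edge of $\mathcal H$ inside $C$. By double counting, the number of $k$-sets that carry such an edge is at least
$$\frac12\binom Nk\Big/\binom Rk\ge\frac12N^kR^{-k}.\tag{4}$$

Let $\mathcal G$ be the family given for $C$ by Theorem 3. Discard its members that lie in no edge of $\mathcal H$. Each remaining $E$ consists of at least two triples on distinct pairs. These pairs span $\nu(E)$ vertices, where $3\le\nu(E)\le k$. Writing $\nu=\nu(E)$, we have $|E|-1\le(\nu+1)(\nu-2)/2$. We assert that
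$$\theta^{|E|-1}\ge R^{m-1}N^{2-\nu}.\tag{5}$$
For $\nu=k$ this follows from $\theta^{m-1}=R^{m-1}N^{2-k}$. For $\nu<k$ it follows from (3) and
$$\theta^{|E|-1}\ge N^{-(\nu+1)(\nu-2)/(k+1)}=N^{2-\nu}N^{(\nu-2)(k-\nu)/(k+1)}\ge N^{2-\nu}N^{1/2}.$$

By (5), the number of $k$-sets that carry an edge of $\mathcal H$ inside $C$ is at most
$$\sum_{E\in\mathcal G}N^{k-\nu(E)}\le N^{k-2}R^{1-m}\sum_{E\in\mathcal G}\theta^{|E|-1}\le rq\,N^kR^{1-m}.$$
This contradicts (4) for large $L$, and the claim follows.

For each container and each of its deficient pairs, fix one missing type. For a given container, count the deficient pairs that receive their missing type in the random graph. This count is binomial, with mean at least
$$pR^{-2}\binom N2\ge R\theta N^2/3.$$
By Chernoff's bound, it is below $R\theta N^2/6$ with probability at most $\exp(-R\theta N^2/24)$.

The number of containers is at most $\exp(k^{O(1)}\theta N^2)$, and $R$ exceeds every fixed power of $k$. So with probability $1-o(1)$, the count is at least $R\theta N^2/6>N^{1.7}$ for every container.

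Assume this event, and suppose that some readings and some $Z$ violate the lemma. The triples of the edges outside $Z$ contain no edge of $\mathcal H$, so they lie in a container $C$. Every deficient pair of $C$ that received its missing type must then belong to $Z$. This contradicts $|Z|\le N^{1.7}$. ∎

## 5 Our Main Result

**Theorem 5.** For every $\delta\in(0,1/3)$ there are a rational constant $\varepsilon=\Omega(\delta^2)$ and a randomized algorithm with the following properties. Given a 3CNF formula with $s$ clauses, the algorithm runs in time $2^{O(s^{3/4+\delta/2})}$ and outputs a game with $n$ strategies, whose payoffs are multiples of $\varepsilon$ in $[0,1]$. With probability $1-o(1)$ as $s\to\infty$:

1. If the formula is satisfiable, every $\varepsilon$-perturbation of the game has an ESS.
2. If the formula is unsatisfiable, no $\varepsilon$-perturbation of the game has a neutrally stable strategy.
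3. Every neutrally stable strategy of every $\varepsilon$-perturbation has support of size at least $(\log n)^{1/3-\delta}$.

### 5.1 The Game

Apply Theorem 1 to obtain a formula $F$ with $L$ clauses. Take the parameters of Section 4.2, and let $c=\max\{10,\lceil8/\gamma\rceil\}$.

For each $h\in\{1,\dots,N\}$, form a set $F_h$ of clauses by including each clause with probability $c/k$. All these choices are independent.

The *main strategies* are the pairs $(h,\alpha)$, where $\alpha$ is an assignment to the variables of $F_h$ that satisfies $F_h$. Two main strategies are *compatible* if their indices differ and their assignments agree on common variables. Independently, each compatible pair receives each type with probability $p$, and is otherwise a non-edge. Incompatible pairs are non-edges. This defines a typed graph on the main strategies.

There are also $N$ *guards* $g_1,\dots,g_N$. The payoff matrix $A$ is as follows.

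- $A_{uu}=-JD$ for every strategy $u$.
- If $(u,v)$ is an edge of type $(a,a')$, then $A_{uv}=a$ and $A_{vu}=a'$.
- Independently for each guard $g$ and main strategy $u$, we set $A_{gu}=2\Lambda$ with probability $p$.
- $A_{g_{i+1}g_i}=2\Lambda$, with indices taken modulo $N$.
- Every remaining entry equals $-40\Lambda$. We call these entries *penalties*.

By Chernoff's bound and (3), some $|F_h|$ exceeds $2cL/k$ with probability at most $Ne^{-cL/(3k)}=o(1)$. In that event the algorithm outputs an arbitrary fixed game. Otherwise
$$N\le n\le N+N\cdot8^{2cL/k}=N^{O(1)},$$
and the construction takes time $N^{O(1)}$. All probabilities are dyadic, so they can be sampled exactly. Below we analyse the construction without this stopping rule, which changes probabilities by only $o(1)$.

### 5.2 Correctness

**Lemma 8.** With probability $1-o(1)$, the support of every neutrally stable strategy of every $1$-perturbation of $A$ is a clique of more than $k/4$ main strategies.

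*Proof.* Since $p\ge N^{-2/k}$, we have $p^{k/4}\ge N^{-1/2}$. Fix a set of at most $k/4$ main strategies. The probability that no guard earns $2\Lambda$ against all of them is at most $\exp(-N^{1/2})$. When $n=N^{O(1)}$, there are only $\exp(k^{O(1)})$ such sets. So with probability $1-o(1)$, every such set has a guard that earns $2\Lambda$ against all its members. Assume this.

Let $x$ be neutrally stable in a $1$-perturbation $A'$. For distinct $u,v\in\mathrm{supp}(x)$, Lemma 1(a) gives
$$A'_{uv}+A'_{vu}\ge-2\Lambda-2.$$
If $A_{uv}$ or $A_{vu}$ were a penalty, this sum would be at most $-38\Lambda+2$. Every pair that includes a guard has a penalty in at least one direction. Hence the support is a single guard or a clique of main strategies.

In both cases the value of $x$ is at most $\Lambda+1$. If the support is a guard, the next guard earns at least $2\Lambda-1$ against $x$. If it is a clique of at most $k/4$ main strategies, some guard again earns at least $2\Lambda-1$. Either case contradicts the equilibrium condition. ∎

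**Lemma 9.** If $F$ is unsatisfiable, then with probability $1-o(1)$ there is no clique of $k/4$ main strategies.

*Proof.* Fix $k/4$ distinct indices. The probability that their sets $F_h$ together omit at least $\gamma L$ clauses is at most
$$2^L(1-c/k)^{\gamma Lk/4}\le2^Le^{-2L}.$$
By (3), there are at most $N^{k/4}\le2^L$ choices of indices. So with probability $1-o(1)$, any $k/4$ of the sets together omit fewer than $\gamma L$ clauses.

The assignments in a clique are mutually consistent. A clique of size $k/4$ would thus extend to an assignment that violates fewer than $\gamma L$ clauses. This contradicts Theorem 1. ∎

**Lemma 10.** If $F$ is satisfiable, then with probability $1-o(1)$ every $1$-perturbation of $A$ has an ESS.

*Proof.* Fix a satisfying assignment $\sigma$. For each $h$, let $u_h$ be the main strategy with index $h$ that agrees with $\sigma$. These $N$ strategies are pairwise compatible. Whatever the sets $F_h$ are, they span a copy of the random typed graph of Lemma 7.

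Call a $k$-clique $X\subseteq\{u_1,\dots,u_N\}$ *exposed* if some strategy outside $X$ has non-penalty payoffs against at least $3k/4$ members of $X$. We first show that few cliques are exposed.

Fix a set $I$ of $3k/4$ indices and an index $h\notin I$. Let $Y$ be the number of clauses of $F_h$ that lie in no $F_i$ with $i\in I$. If $(h,\alpha)$ is compatible with all $u_i$, $i\in I$, then $\alpha$ agrees with $\sigma$ on the variables of the other clauses of $F_h$. So there are at most $8^Y$ such $\alpha$. Since $c\ge10$,
$$\mathbb E\,8^Y=\Big(1+\frac{7c}k\Big(1-\frac ck\Big)^{3k/4}\Big)^L\le\exp\big(7ce^{-3c/4}L/k\big)\le N^{0.1}.$$
Summing over $h$, the expected number of main strategies compatible with all $u_i$, $i\in I$, is at most $N^{1.1}$. There are also $N$ guards.

Now condition on the sets $F_h$. A given $k$-set $X$ is a clique with probability $(rp)^m$. Independently of this, a given candidate outside $X$ avoids penalties against $3k/4$ given members with probability at most $(rp)^{3k/4}$. The expected number of exposed cliques is therefore at most
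$$N^k(rp)^m\cdot2^k\cdot2N^{1.1}\cdot(rp)^{3k/4}.$$
We have $rp=rR^4N^{-2/(k+1)}$. By (3),
$$N^k(rp)^m=N^{2+o(1)},\qquad(rp)^{3k/4}=N^{-3/2+o(1)}.$$
So the expectation is at most $N^{1.6+o(1)}$.

By Markov's inequality and Lemma 7, two statements hold with probability $1-o(1)$: at most $N^{1.7}$ cliques are exposed, and the graph on $u_1,\dots,u_N$ has the property in Lemma 7. Neither statement depends on a perturbation. Assume both, and let $Z$ consist of one pair from each exposed clique.

Let $A'$ be any $1$-perturbation of $A$. Round the entries on edges to the nearest multiples of $k^{-2}$. Since types are integral, this gives a reading of every edge. Lemma 7 provides a good $k$-clique $X$ that avoids $Z$, so $X$ is not exposed.

Give the pattern of $X$ the diagonal entries of $A'$. The subgame of $A'$ on $X$ is then a $k^{-2}$-perturbation of a pattern of height $J$. By Lemma 5, $A'$ is negative on $X$. The subgame also has an equilibrium $x$ that gives probability at least $1/8$ to any $k/4$ members of $X$. The value of $x$ is at least $-\Lambda-1$.

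Every strategy outside $X$ has penalties against more than $k/4$ members of $X$. Against $x$ it earns at most
$$2\Lambda-40\Lambda/8+1<-\Lambda-1 .$$
By Lemma 1(b), $x$ is an ESS of $A'$. ∎

*Proof of Theorem 5.* Put $\varepsilon=1/(100\Lambda)$, and replace every entry $a$ of $A$ by $1/2+\varepsilon a$. Since $\Lambda=O(J^2)$, we have $\varepsilon=\Omega(\delta^2)$. The new entries are multiples of $\varepsilon$ in $[0,1]$. This affine change preserves both kinds of stability, and it turns $1$-perturbations into $\varepsilon$-perturbations.

Statement 1 is Lemma 10. Statement 2 follows from Lemmas 8 and 9. Statement 3 follows from Lemma 8, because $\log n=\Theta(k^{3+\delta})$.

The running time is $N^{O(1)}$, and
$$\log N=\Theta\big(L^{(3+\delta)/(4+\delta)}\big)=O\big(s^{3/4+\delta/2}\big).\qquad∎$$

### 5.3 Consequences

**Corollary 1.** Assume rSH. For every $\delta\in(0,1/3)$, with $\varepsilon$ as in Theorem 5, no bounded-error randomized algorithm solves $\varepsilon$-Robust-ESS in time $n^{(\log n)^{1/3-\delta}}$. This holds even when all payoffs are multiples of $\varepsilon$.

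*Proof.* Compose such an algorithm with Theorem 5, and repeat a constant number of times to reduce the error. This decides 3SAT in time $2^{O(s^\alpha)}$, where
$$\alpha=(3/4+\delta/2)(4/3-\delta)<1.\qquad∎$$

In particular, a polynomial-time algorithm would decide 3SAT in randomized time $2^{O(s^{3/4+\delta/2})}$. Excluding polynomial time thus needs less than the full strength of rSH.

**Corollary 2.** Assume rSH, and let $\delta$ and $\varepsilon$ be as above. For each $n$, let $\Xi_n$ be a random rational $n\times n$ matrix with entries in $[-\varepsilon,\varepsilon]$ that can be sampled in polynomial time. Its entries may be correlated. Then no algorithm with running time $n^{(\log n)^{1/3-\delta}}$ has the following property: for every rational $A\in[0,1]^{n\times n}$, given $A+\Xi_n$, it decides whether that game has an ESS with probability at least $2/3$ over the noise and its own coins.

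*Proof.* Adding a sample of $\Xi_n$ and running the algorithm would solve $\varepsilon$-Robust-ESS. ∎

By statement 2 of Theorem 5, both corollaries also hold for the existence of a neutrally stable strategy.

Statements 1 and 3 give an unconditional consequence as well. There are arbitrarily large games in which every $\varepsilon$-perturbation has an ESS, and all of these ESSs have support of size at least $(\log n)^{1/3-\delta}$. By Lemma 2, none of these supports survives all the perturbations.

## 6 Conclusions and Further Work

Under rSH, the difficulty of deciding ESS existence does not depend on exact ties between payoffs, or on precision that grows with the game. For sufficiently small constant $\varepsilon$, the time needed for $\varepsilon$-Robust-ESS lies between $n^{(\log n)^{1/3-\delta}}$ and $n^{O(\log n)}$.

The main open question is the correct power of $\log n$. Lemma 6 finds a pattern on $k$ strategies among $2^{k^{1+\delta/2}}$ candidates. We lose a factor $k^2$ in this exponent when we pass to a sparse graph in which the pattern cannot be invaded. A more efficient version of that step would improve the lower bound.

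It would also be interesting to obtain hardness for a practically meaningful value of $\varepsilon$, to derandomize the reduction, and to see which other equilibrium refinements admit reductions that are robust entry by entry.

## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
2. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199, 1994.
3. E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38, 2008.
4. S. Boodaghians, J. Brakensiek, S. B. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. *FOCS*, 2020.
5. M. Braverman, Y. K. Ko, O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the Exponential Time Hypothesis. *SODA*, 2015.
6. M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617.
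7. V. Conitzer. The exact computational complexity of evolutionarily stable strategies. *Math. Oper. Res.* 44, 2019.
8. D. Conlon, D. Dellamonica, S. La Fleur, V. Rödl, M. Schacht. A note on induced Ramsey numbers. In *A Journey Through Discrete Mathematics*, Springer, 2017.
9. I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
10. K. Etessami, A. Lochbihler. The computational complexity of evolutionarily stable strategies. *Int. J. Game Theory* 37, 2008.
11. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43, 1996.
12. J. Fox, B. Sudakov. Dependent random choice. *Random Structures Algorithms* 38, 2011.
13. J. Haigh. Game theory and evolution. *Adv. Appl. Probab.* 7, 1975.
14. S. Hart, Y. Rinott, B. Weiss. Evolutionarily stable strategies of random games, and the vertices of random polygons. *Ann. Appl. Probab.* 18, 2008.
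15. E. Hazan, R. Krauthgamer. How hard is it to approximate the best Nash equilibrium? *SIAM J. Comput.* 40, 2011.
16. R. J. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.
17. J. Maynard Smith, G. R. Price. The logic of animal conflict. *Nature* 246, 1973.
18. T. Melissourgos, P. Spirakis. Existence of evolutionarily stable strategies remains hard to decide for a wide range of payoff values. arXiv:1701.08108, 2017.
19. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
20. J. Nash. Non-cooperative games. *Ann. of Math.* 54, 1951.
21. R. Nenadov, A. Steger. A short proof of the random Ramsey theorem. *Combin. Probab. Comput.* 25, 2016.
22. N. Nisan. A note on the computational hardness of evolutionary stable strategies. *ECCC* TR06-076, 2006.
23. V. Rödl, A. Ruciński, M. Schacht. An exponential-type upper bound for Folkman numbers. *Combinatorica* 37, 2017.
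24. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
25. R. E. Stearns, H. B. Hunt III. Power indices and easier hard problems. *Math. Systems Theory* 23, 1990.
26. R. Tijdeman. The chairman assignment problem. *Discrete Math.* 32, 1980.
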